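# Synchronous, delayed, and optimal firing in a stochastic PDE model of volume transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In volume transmission, nerve varicosities supply neurotransmitter to the extracellular space while they fire and remove it while they rest. We study a diffusion model of this process in a smooth bounded three-dimensional domain with $N\ge2$ varicosities of any fixed size, each following the same two-state Markov law. We ask which joint firing pattern gives the largest mean concentration. The answer is never synchrony. Every sufficiently small, nonconstant pattern of delays raises the mean concentration averaged over the varicosity surfaces, and at each point of the domain either this pattern or its reverse raises the mean. A four-state Markov network has the same effect, although no reversible finite Markov network does. We then solve the optimization problem in the limit of a large switching rate $\lambda$, with the proportion of time spent firing held fixed. The largest gain over independent firing, among all stationary couplings, is of order $\lambda^{-2}$, and its coefficient is given by a semidefinite program at each frequency. The gain from synchrony is exponentially small in $\sqrt\lambda$. For two varicosities, no delay attains the limiting optimum.

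## 1 Introduction

Neurons that use serotonin or dopamine can act on a whole region of the brain by setting the level of neurotransmitter outside its cells. This mode of signaling is called volume transmission [9]. The same varicosities both release and recover the neurotransmitter, so the fate of a molecule depends on the state of each varicosity at the moment the molecule arrives there.

Lawley, Best, and Reed [12] modeled this process in one dimension by a diffusion equation with randomly switching boundary conditions. Lawley [11] treated higher dimensions and proved that firing correlations do not affect the mean concentration to leading order when the varicosities are small. Lawley and Shankar [13] derived the next term formally. They found that two synchronous varicosities give a larger mean than two independent ones, and they conjectured the same for more correlated versus less correlated firing in general. See [6] for a review and [14] for a recent model with saturating uptake.

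In this paper, we fix the firing statistics of each varicosity and ask how the varicosities should be coordinated to make the mean as large as possible. Synchrony is the obvious candidate, since under synchrony no varicosity absorbs while another releases. But a molecule needs time to travel between varicosities, and equal-time correlations turn out to be the wrong ones to maximize.

Our results bear on the conjecture in [13]. The summary of that paper assumes a reversible Markov chain, while its calculation covers every diagonalizable generator with real eigenvalues. We show that synchrony is optimal in the first class and is not optimal in the second. We know of no earlier work that optimizes over all couplings. Common and independent gates have been compared in reaction kinetics [3, 15], and several switching gates appear in the narrow escape problem of [1].

The proofs draw on several earlier ideas. We use the local time representation of [11], and we average over the gates with the molecular path held fixed, as in [3]. Our Markov example uses the time-reversal argument familiar from Burke's theorem [7]. Optimal stationary couplings of Gaussian processes were computed frequency by frequency in [10].

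We state the results below. Section 2 sets up the probabilistic representation. Section 3 treats delayed and Markovian firing, and section 4 treats fast switching. Section 5 gives examples, and section 6 discusses the results.

### 1.1 Main results

Let $U\subset\mathbb R^3$ be a smooth bounded domain. Let $V_1,\dots,V_N$, with $N\ge2$, be smooth domains whose closures are disjoint and lie in $U$. Assume that $E=U\setminus\bigcup_n\overline{V_n}$ is connected, and write $\Gamma_n=\partial V_n$ and $\Gamma=\bigcup_n\Gamma_n$. The dimensionless concentration starts from zero and satisfies

$$\partial_tc=\Delta c\ \text{ in }E,\qquad \partial_\nu c=0\ \text{ on }\partial U,$$

$$c=0\ \text{ on }\Gamma_n\text{ if }J_n(t)=0,\qquad \partial_\nu c=1\ \text{ on }\Gamma_n\text{ if }J_n(t)=1,$$

where $\nu$ is the outward normal of $E$.

A *telegraph process* is a stationary Markov chain on $\{0,1\}$ that jumps up at rate $\beta>0$ and down at rate $\alpha>0$. Set

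$$\lambda=\alpha+\beta,\qquad \pi_1=\beta/\lambda,\qquad \pi_0=\alpha/\lambda .$$

A *network* is any jointly stationary process $J=(J_1,\dots,J_N)$ whose components are each telegraph processes with these rates. It need not be jointly Markov or ergodic. Define the mean and the surface mean by

$$u_J(x)=\lim_{t\to\infty}\mathbb E\,c(x,t),\qquad \bar u_J=\frac1{|\Gamma|}\int_\Gamma u_J\,dS .$$

We write $u_{\rm sync}$ when the components are equal and $u_{\rm ind}$ when they are independent. For $\tau\in\mathbb R^N$, we write $u_\tau$ when $J_n(t)=I(t-\tau_n)$ for a single telegraph process $I$. Let $\|\tau\|=\max_{n,m}|\tau_n-\tau_m|$.

**Theorem 1 (delays).** *Fix the geometry and the rates. There are $\gamma,\tau_0>0$ such that, whenever $0<\|\tau\|\le\tau_0$,*

$$\frac{u_\tau(x)+u_{-\tau}(x)}2\ge u_{\rm sync}(x)+\gamma\|\tau\|^2\quad\text{for all }x\in\overline E,$$

*and $\bar u_\tau\ge\bar u_{\rm sync}+\gamma\|\tau\|^2$.*

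Thus synchrony is a strict local *minimum* of the surface mean with respect to relative delays. Choosing between $\tau$ and $-\tau$ by a fair coin gives a network that beats synchrony at every point.

**Theorem 2 (Markov networks).** *Fix the geometry.*

*(i) If a network $J$ is a function of a stationary reversible finite Markov chain, then $u_J\le u_{\rm sync}$. Moreover, for fixed $\pi_1$ there are $C,\gamma>0$ such that $0\le u_{\rm sync}-u_{\rm ind}\le Ce^{-\gamma\sqrt\lambda}$ for all $\lambda\ge1$.*

*(ii) For all rates, there is a network $J$ with $\bar u_J>\bar u_{\rm sync}$ that is an irreducible Markov chain on four states of $\{0,1\}^N$ and whose generator has distinct real eigenvalues. If $J'$ is its time reversal, then $u_J+u_{J'}>2u_{\rm sync}$ throughout $\overline E$.*

To describe the optimum, let $p^D$ be the heat kernel of $E$ with absorption on $\Gamma$ and reflection on $\partial U$. Set

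$$g(t,y,y')=\partial_{\nu(y)}\partial_{\nu(y')}p^D(t,y,y')$$

if $t>0$ and $y,y'$ lie on different varicosities, and set $g=0$ otherwise. For $x\in E$, let $h$ be the density of the point where a Brownian particle started at $x$ and reflected at $\partial U$ first hits $\Gamma$. Define the transit kernels

$$g_{nm}(t)=\int_{\Gamma_n}\int_{\Gamma_m}h(y)\,g(t,y,y')\,dS(y')\,dS(y),\qquad \hat g_{nm}(\omega)=\int_{\mathbb R}e^{i\omega t}g_{nm}(t)\,dt .$$

Let $\mathcal C_N$ be the set of Hermitian positive semidefinite $N\times N$ matrices with unit diagonal.

**Theorem 3 (optimal firing).** *Fix the geometry, $\pi_1\in(0,1)$, and $x\in E$. There is a constant $\sigma^2>0$, depending only on $\pi_1$ and defined in (4.6), such that*

$$\lim_{\lambda\to\infty}\lambda^2\Big(\sup_Ju_J(x)-u_{\rm ind}(x)\Big)=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\ \max_{R\in\mathcal C_N}\operatorname{Re}\sum_{n\ne m}\hat g_{nm}(\omega)R_{nm}\ d\omega .\tag{1.1}$$

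*The supremum is over all networks, and the limit is positive. The same formula holds with $\inf$ and $\min$ in place of $\sup$ and $\max$. For delays, uniformly in $\tau\in\mathbb R^N$,*

$$\lambda^2\big(u_\tau(x)-u_{\rm ind}(x)\big)\to\sigma^2\sum_{n\ne m}g_{nm}(\tau_n-\tau_m).\tag{1.2}$$

*These statements also hold for the surface mean, with $h=1/|\Gamma|$.*

## 2 Problem setup

Below, $C$ and $\gamma$ denote positive constants that may change from line to line. They never depend on the network.

Let $X$ be reflected Brownian motion in $\overline E$ with generator $\Delta$, independent of $J$. Let $L$ be its local time on $\Gamma$, normalized so that the reflection term there is $-\nu\,dL$. Set

$$T^t=\inf\{s\ge0:\ X_s\in\Gamma_n\text{ and }J_n(t-s)=0\text{ for some }n\},\qquad T=T^0 .$$

The representation in [11] is

$$c(x,t)=\mathbb E_x[L(T^t\wedge t)\mid J].$$

It holds for every piecewise constant firing path, by composing the Feynman–Kac formulas on the intervals where $J$ is constant.

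Let $Z_r=\{s\le r:X_s\in\Gamma\}$. Let $P_J(r)$ be the conditional probability, given $X$, that $J_n(-s)=1$ whenever $s\le r$ and $X_s\in\Gamma_n$. Stationarity gives

$$u_J(x)=\mathbb E_xL(T)=\mathbb E_x\int_0^\infty P_J(r)\,dL_r .\tag{2.1}$$

By the strong Markov property, $u_J(x)=\int_\Gamma hu_J\,dS$ for $x\in E$.

The surface mean does not change when $J$ is reversed in time. To see this, let $\mathcal P(r,y;0,y')$ be the fundamental solution for the homogeneous switching conditions. Duhamel's formula gives

$$|\Gamma|\,\bar u_J=\int_0^\infty\mathbb E\iint_{\Gamma\times\Gamma}\mathcal P(r,y;0,y')\,dS\,dS\,dr .$$

The kernel is a product of symmetric heat kernels, so reversing $J$ on $[0,r]$ transposes it and preserves the double integral.

For a telegraph process $I$ and times $t_0<\dots<t_j$,

$$\mathbb P\big(I(t_0)=\dots=I(t_j)=1\big)=\pi_1\prod_{i=1}^jp(t_i-t_{i-1}),\qquad p(s):=\pi_1+\pi_0e^{-\lambda s}.\tag{2.2}$$

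For a nonempty compact set $Z$, write $\mathbb P(I=1\text{ on }Z)=\pi_1q(Z)$. This probability is the decreasing limit of (2.2) along finite subsets that exhaust a countable dense subset of $Z$ containing the endpoints of its complementary intervals.

A *crossing* is an excursion of $X$ from $\Gamma$ that starts and ends on different varicosities. Let $M(r)$ count the crossings completed by time $r$, and let $s_1,s_2,\dots$ be their durations. The crossings divide $Z_r$ into blocks $Z^0,\dots,Z^{M(r)}$, where $Z^i$ consists of contacts with a single varicosity $n_i$. For synchronous firing, (2.2) gives

$$P_{\rm sync}(r)=\pi_1\prod_{i=0}^{M(r)}q(Z^i)\prod_{i=1}^{M(r)}p(s_i).\tag{2.3}$$

For $0<\delta\le1$, call a time $r$ *$\delta$-bad* if $r>1/\delta$ or if $s_i\le\delta$ for some $i\le M(r)$.

**Lemma 4.** *For every network and every $x\in\overline E$,*

$$\mathbb E_xe^{\gamma(L(T)+M(T))}\le C,\qquad \mathbb E_x\int_{\{r\ \delta\text{-bad}\}}e^{\gamma M(r)}P_J(r)\,dL_r\le Ce^{-\gamma/\delta}.$$

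*The constants depend only on the geometry, $\pi_1$, and a positive lower bound for $\lambda$.*

*Proof.* Let $d$ be the least distance between varicosities. Gaussian bounds for reflected Brownian motion [2] give, uniformly in $x$ and for $t\le1$,

$$\mathbb E_xL(t)\le C\sqrt t,\qquad \mathbb P_x\Big(\max_{s\le t}|X_s-x|\ge d/2\Big)\le Ce^{-\gamma/t}.\tag{2.4}$$

In each window $[2j-1,2j]$, the path hits $\Gamma_1$ with conditional probability bounded below. Hits in different windows are at least one time unit apart. By (2.2) applied to $J_1$, the chance of surviving $k$ such hits is at most $p(1)^k$. Hence $\mathbb P_x(T>t)\le Ce^{-\gamma t}$.

Khasminskii's lemma [8] and (2.4) give $L(1)$ an exponential moment that is bounded in $x$. The same holds for $M(1)$, by (2.4) and the strong Markov property, since $X$ travels at least $d/2$ to complete each new crossing. The Markov property then gives

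$$\mathbb E_xe^{2\gamma(L(j)+M(j))}\le C_\gamma^{\,j},\qquad\text{with }C_\gamma\to1\text{ as }\gamma\to0 .$$

Splitting according to the integer part of $T$ and applying Cauchy–Schwarz proves the first bound.

A crossing of duration at most $\delta$ before time $1/\delta$ lies in one of $O(\delta^{-2})$ intervals $[j\delta,(j+2)\delta]$. Thus (2.4) and the tail bound for $T$ show that $T$ is $\delta$-bad with probability at most $Ce^{-\gamma/\delta}$. The second expectation in the lemma is at most $\mathbb E_x[L(T)e^{\gamma M(T)};\,T\text{ is }\delta\text{-bad}]$. Cauchy–Schwarz completes the proof after we decrease $\gamma$. ∎

## 3 Mean neurotransmitter for delayed and Markovian firing

### 3.1 Delays

Delays shift the block $Z^i$ by $\tau_{n_i}$. If all the crossings last longer than $\|\tau\|$, the shifted blocks keep their order. The survival probability is then (2.3) with $s_i$ replaced by $s_i+\tau_{n_i}-\tau_{n_{i-1}}$, which equals

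$$\widetilde P_\tau(r):=P_{\rm sync}(r)\prod_{i=1}^{M(r)}\Big(1-w_i+w_ie^{\lambda(\tau_{n_{i-1}}-\tau_{n_i})}\Big),\qquad w_i:=\frac{\pi_0e^{-\lambda s_i}}{p(s_i)}\in(0,1).\tag{3.1}$$

We use (3.1) to define $\widetilde P_\tau$ on every path, and we set $\tilde u_\tau(x)=\mathbb E_x\int\widetilde P_\tau\,dL$. Note that $\widetilde P_\tau\le e^{\lambda\|\tau\|M}P_{\rm sync}$. Applying Lemma 4 with $\delta=\|\tau\|$ to the delayed and synchronous networks yields, for small $\|\tau\|$,

$$|u_\tau(x)-\tilde u_\tau(x)|\le Ce^{-\gamma/\|\tau\|}.\tag{3.2}$$

Expanding the product in (3.1) gives

$$\tilde u_\tau(x)=\sum_{z\in\mathbb Z^N,\ \sum z_n=0}A_z(x)\,e^{\lambda z\cdot\tau},\qquad A_z\ge0,\qquad \sum_zA_z=u_{\rm sync}.$$

The series converges for small $\|\tau\|$ by Lemma 4.

Let $e_n$ be the standard basis vectors. We claim that $A_{e_n-e_m}$ is bounded below on $\overline E$ by a positive constant when $n\ne m$. The density of $X_1$ is bounded below and $E$ is connected. So, with probability bounded below in $x$, the path crosses from $\Gamma_n$ to $\Gamma_m$ and then gains local time at least $\gamma$, all during $[1,2]$. After discarding an event of smaller probability, we also have $M(2)\le C$. For $r\le2$,

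$$P_{\rm sync}(r)\ge\pi_1e^{-2\alpha},\qquad w_i\ge\pi_0e^{-2\lambda},\qquad 1-w_i\ge\pi_1 .$$

Keep only the term of the expansion in which that crossing contributes $w_i$ and every other crossing contributes $1-w_j$. This proves the claim.

Choosing $n,m$ with $\tau_n-\tau_m=\|\tau\|$, we conclude that

$$\frac{\tilde u_\tau+\tilde u_{-\tau}}2-u_{\rm sync}=\sum_zA_z\big(\cosh(\lambda z\cdot\tau)-1\big)\ge\gamma\|\tau\|^2 .\tag{3.3}$$

This dominates the error in (3.2), which proves the first inequality of Theorem 1. Time reversal changes $\tau$ to $-\tau$, so $\bar u_\tau=\bar u_{-\tau}$. Averaging over $\Gamma$ gives the second inequality. ∎

### 3.2 Reversible networks

Suppose that $J$ is a function of a reversible finite chain with generator $Q$. The autocovariance of $J_n$ is $\pi_0\pi_1e^{-\lambda|t|}$. Since $Q$ is self-adjoint, the spectral theorem shows that $J_n-\pi_1$ is an eigenfunction with eigenvalue $-\lambda$.

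Consequently, whatever the present state of the chain, the probability that $J_n=1$ after a further time $s$ is at most $p(s)$. Iterating along finite subsets of $Z_r$ gives $P_J\le P_{\rm sync}$, and so $u_J\le u_{\rm sync}$. This applies in particular to independent firing.

For independent firing, (2.2) and $p\ge\pi_1$ give

$$P_{\rm ind}\ge\pi_1^{M+1}\prod_iq(Z^i)=P_{\rm sync}\prod_i(1-w_i).$$

If $r$ is not $\lambda^{-1/2}$-bad, then every $w_i$ is at most $Ce^{-\sqrt\lambda}$, and hence $P_{\rm sync}-P_{\rm ind}\le Ce^{-\sqrt\lambda}MP_{\rm sync}$. Lemma 4 bounds the integral of $MP_{\rm sync}$ and the contribution of the bad times. This proves Theorem 2(i). ∎

### 3.3 A leader and a follower

We now construct a Markov chain that imitates a small scalar delay $\tau>0$. Put $\varrho=e^{-\lambda\tau}$, and define a distribution on $\{0,1\}^2$ by

$$\rho_{01}=\rho_{10}=\pi_0\pi_1(1-\varrho),\qquad \rho_{00}=\pi_0-\rho_{01},\qquad \rho_{11}=\pi_1-\rho_{01}.$$

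Let the leader $I$ jump up and down at rates $\beta$ and $\alpha$, regardless of the follower $F$. While $I=i$, let $F$ jump

$$0\to1\ \text{ at rate }\ \alpha\rho_{i1}/\rho_{i0},\qquad 1\to0\ \text{ at rate }\ \beta\rho_{i0}/\rho_{i1}.$$

Under $\rho$, the probability fluxes of $(I,F)$ are as follows.

| Transitions | Flux of each |
|---|---|
| $00\to10$ and $01\to00$ | $\beta\rho_{00}$ |
| $10\to11$ and $11\to01$ | $\alpha\rho_{11}$ |
| $10\to00$ and $00\to01$ | $\alpha\rho_{01}$ |
| $11\to10$ and $01\to11$ | $\beta\rho_{01}$ |

Since $\alpha\pi_1=\beta\pi_0$, the fluxes balance at each state, so $\rho$ is invariant. The table also shows that reversing time has the same effect as exchanging $I$ and $F$. Hence $F$ is itself a telegraph process.

Divide the varicosities into two nonempty groups, and drive one by $I$ and the other by $F$. This defines a network $J$. Let $\boldsymbol\tau$ be the delay vector that equals $0$ on the first group and $\tau$ on the second. We will show that

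$$|u_J-\tilde u_{\boldsymbol\tau}|\le Ce^{-\gamma/\sqrt\tau}.\tag{3.4}$$

Let $Q$ be the generator of $(I,F)$. For the eigenvalue $-\lambda$, it has the right eigenvector $I-\pi_1$ and, by time reversal, the left eigenvector $\rho\,(F-\pi_1)$. Define

$$\Pi_sf=\mathbb E_\rho f+e^{-\lambda s}(I-\pi_1)\,\frac{\mathbb E_\rho[(F-\pi_1)f]}{\varrho\,\pi_0\pi_1}.$$

Then $\Pi_0$ is a projection onto the functions of $I$. It is bounded uniformly for small $\tau$, it commutes with $Q$, and $\Pi_s=\Pi_0e^{sQ}$.

Modulo functions of $I$, the generator acts on $f_1(I)F$ by applying to $f_1$ the generator of $I$ minus the sum of the follower's two rates. That sum is at least $\gamma/\tau$. Therefore

$$\|e^{sQ}-\Pi_s\|_\infty\le Ce^{-\gamma s/\tau}.\tag{3.5}$$

The $2\times2$ matrix just described has positive off-diagonal entries, so its eigenvalues are real and distinct. They are at most $-\gamma/\tau$. Thus $Q$ has four distinct real eigenvalues for small $\tau$.

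Formula (2.1) reads the network backward in time. We may therefore run $(I,F)$ forward, with the second group reading $I$ and the first group reading $F$. For the block $Z^i$, let $D_i$ be the transition matrix from time $\min Z^i$ to time $\max Z^i$, restricted to the event that the component being read equals $1$ on $Z^i$. Then

$$P_J(r)=\rho^{\mathsf T}D_0\,e^{s_1Q}D_1\cdots e^{s_MQ}D_M\mathbf 1 .\tag{3.6}$$

For any functions $\phi,\psi$ on $\{0,1\}$,

$$(\rho\,\phi(F))^{\mathsf T}D_i\,\psi(I)=\pi_1q(Z^i)\times\begin{cases}\mathbb E_\rho[\phi(F)\mid I=1]\ \psi(1)&\text{if the block reads }I,\\ \phi(1)\ \mathbb E_\rho[\psi(I)\mid F=1]&\text{if the block reads }F.\end{cases}$$

The first line holds because the rates of $I$ do not depend on $F$. The second is its time reversal.

If we replace every $e^{s_iQ}$ in (3.6) by $\Pi_{s_i}$, the product therefore factors. It takes the form (2.3), with each crossing contributing

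$$\pi_1\Big(1+\frac{e^{-\lambda s}\,ab}{\varrho\,\pi_0\pi_1}\Big)$$

in place of $p(s)$. Here $a$ is $\pi_0$ or $\varrho\pi_0$ according as the earlier block reads $I$ or $F$. Likewise, $b$ is $\varrho\pi_0$ or $\pi_0$ according as the later block reads $I$ or $F$. The factor is thus $p(s-\tau)$ from $I$ to $F$, $p(s+\tau)$ from $F$ to $I$, and $p(s)$ otherwise. So the modified product is exactly $\widetilde P_{\boldsymbol\tau}(r)$.

If $r$ is not $\sqrt\tau$-bad, then $r\le\tau^{-1/2}$ and $M(r)\le1/\tau$. The matrices in (3.6) are contractions, so (3.5) gives

$$|P_J(r)-\widetilde P_{\boldsymbol\tau}(r)|\le\big(1+Ce^{-\gamma/\sqrt\tau}\big)^{1/\tau}-1 .$$

Since $\mathbb E_xL(\tau^{-1/2})\le C\tau^{-1/2}$ and Lemma 4 controls the bad times, (3.4) follows.

Exchanging the groups gives the same estimate for $J'$ and $-\boldsymbol\tau$. Now (3.3) and $\bar u_J=\bar u_{J'}$ prove Theorem 2(ii). ∎

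## 4 Asymptotic analysis for fast switching

In this section $\pi_1$ is fixed and $\lambda\to\infty$. We study $\int_\Gamma hu_J\,dS$ for a fixed smooth positive weight $h$, which covers both $u_J(x)$ and $\bar u_J$.

We use two standard properties of $g$. By Hopf's lemma, it is positive when $t>0$ and $y,y'$ lie on different varicosities. By parabolic regularity and the spectral gap, it is smooth on $\mathbb R\times\Gamma\times\Gamma$, including at $t=0$, and all its derivatives decay exponentially in $t$.

### 4.1 Decompose the mean by crossings

For $y\in\Gamma$, let $b(y,t)=\mathbb E_y[L(T^t)\mid J]$. This is the boundary value of the solution started in the infinite past. We have $\mathbb Eb=u_J$, and $\mathbb Eb^2\le C$ by Lemma 4.

For $y\in\Gamma_n$, let $\zeta$ be the hitting time of $\Gamma\setminus\Gamma_n$, and let $\mathbf N_y$ be the measure $1_{r<\zeta}\,dL_r\,\mathbb P_y(dX)$. Write $\chi_n(Z)$ for the indicator that $J_n=1$ on $Z$. Define

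$$(\mathcal G\phi)(y,t)=\int\chi_n(t-Z_r)\,\phi(X_r,t-r)\,d\mathbf N_y,$$

$$(\mathcal K\phi)(y,t)=\int_{\mathbb R}\int_\Gamma g(s,y,y')\,\phi(y',t-s)\,dS(y')\,ds .$$

Thus $\mathcal G\phi$ is the concentration on $\Gamma_n$ when that varicosity releases flux $\phi$ while firing and all the others always absorb. On $\Gamma_n$, the operator $\mathcal G$ depends on $J_n$ alone.

Subtract from $c$ the solution of the heat equation that vanishes on $\Gamma_n$, agrees with $c$ on $\Gamma\setminus\Gamma_n$, and reflects at $\partial U$. The difference vanishes on the other varicosities. On $\Gamma_n$ it vanishes during quiescence and has flux $1+\mathcal Kc$ during firing. Letting the starting time tend to $-\infty$, monotone convergence gives $b=\mathcal G(1+\mathcal Kb)$. Hence

$$b=\sum_{j=0}^4(\mathcal G\mathcal K)^j\mathcal G1+(\mathcal G\mathcal K)^5b .\tag{4.1}$$

### 4.2 Inner problem

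For a compact set $Z\subset\mathbb R$, let $\ell(Z)$ be the largest number of points of $Z$ at mutual distance at least $1$.

**Lemma 5.** *Let $\chi(Z)$ be the indicator that a telegraph process with $\lambda=1$ equals $1$ on $Z$. Then $\mathbb E\chi(Z)\le e^{-\gamma\ell(Z)}$. The covariance of $\chi(Z)$ and $\chi(Z')$ is nonnegative, and*

$$\int_{\mathbb R}\operatorname{Cov}\big(\chi(Z),\chi(Z'+t)\big)\,dt\le Ce^{-\gamma(\ell(Z)+\ell(Z'))}.$$

*Proof.* Write $\ell=\ell(Z)$ and $\ell'=\ell(Z')$. By (2.2), $\mathbb E\chi(Z)\le p(1)^\ell$. The same formula assigns to each point of a finite set the factor $p(s)$, where $s\in(0,\infty]$ is the distance to its predecessor. Merging two sets can only increase these factors, so the covariance is nonnegative.

Suppose that $s=\operatorname{dist}(Z,Z')\ge1$. The union consists of $j+1\le\ell+\ell'$ runs that belong alternately to $Z$ and $Z'$. If $\Theta$ is the product of $q$ over the runs, then

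$$\mathbb E\chi(Z\cup Z')\le\pi_1p(s)^j\,\Theta,\qquad \mathbb E\chi(Z)\,\mathbb E\chi(Z')\ge\pi_1^{j+1}\Theta .$$

The covariance is therefore at most

$$\mathbb E\chi(Z\cup Z')\big(1-(\pi_1/p(s))^j\big)\le C(\ell+\ell')\,p(1)^{(\ell+\ell')/2}e^{-s}.$$

The final bound also holds for $s<1$, since the covariance is at most $\mathbb E\chi(Z\cup Z')$. Finally, $Z$ and $Z'$ are covered by $\ell$ and $\ell'$ intervals of length $2$, so $\int e^{-\operatorname{dist}(Z,Z'+t)}dt\le C\ell\ell'$. ∎

Let $\mu_y^\lambda$ be the image of $\sqrt\lambda\,\mathbf N_y$ under the map $(X,r)\mapsto\lambda Z_r$. For reflected Brownian motion on $[0,\infty)$ started at $0$, let $\mu$ be the image of $dL_r\,d\mathbb P$ under the map to its zero set in $[0,r]$.

**Lemma 6.** *There is $\gamma_0\in(0,\frac12)$ such that, for each $\eta>0$ and uniformly in $y\in\Gamma$,*

$$\sqrt\lambda\int e^{-\eta\ell(\lambda Z_r)}e^{\gamma_0r}\,d\mathbf N_y\le C_\eta\qquad(\lambda\ge1),\tag{4.2}$$

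$$\sqrt\lambda\int e^{-\eta\ell(\lambda Z_r)}\min\{1,\ r+|X_r-y|\}\,d\mathbf N_y\to0,\tag{4.3}$$

$$\int e^{-\eta\ell}\,d\mu<\infty,\qquad \int e^{-\eta\ell}\,d|\mu_y^\lambda-\mu|\to0 .\tag{4.4}$$

*Proof.* Let $y\in\Gamma_n$. Set $t_1=0$, and let $t_{j+1}$ be the first visit to $\Gamma_n$ at or after $t_j+1/\lambda$. Before $\zeta$, local time grows only on the intervals $[t_j,t_j+1/\lambda]$. On the $j$th interval, $\ell(\lambda Z_r)\ge j$, and the conditional mean gain in local time is at most $C\lambda^{-1/2}$ by (2.4).

The left side of (4.2) is thus at most $C\sum_je^{-\eta j}\,\mathbb E_ye^{\gamma_0\zeta}$. This is bounded for small $\gamma_0$, since $\zeta$ has an exponential tail. The same decomposition on the half-line shows that $\int e^{-\eta\ell}d\mu<\infty$.

In a collar of $\Gamma_n$, the distance from $X$ to $\Gamma_n$ is a reflected Brownian motion with bounded drift and local time $L$. Fix $H>0$, and rescale time by $\lambda$ and distance and local time by $\sqrt\lambda$. The drift becomes $O(\lambda^{-1/2})$, and the chance of leaving the collar before rescaled time $H$ tends to zero. By Girsanov's theorem, the rescaled distance and local time on $[0,H]$ converge in total variation to those on the half-line, uniformly in $y$.

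The rescaled local times have bounded second moments, by (2.4) and the Markov property. Hence the limits in (4.3) and (4.4) hold for the parts of the measures with $\lambda r\le H$.

The remaining weighted mass of $\mu_y^\lambda$ is at most $C\sum_je^{-\eta j}\,\mathbb P_y(\lambda t_j>H-1)$. As $\lambda\to\infty$, each probability converges to its half-line value. By recurrence, that value tends to zero as $H\to\infty$. ∎

For a stationary process $Y$, let $[Y]^2$ be the essential supremum of its spectral density. Equivalently, $[Y]$ is the least constant such that $\operatorname{Var}\int fY\,dt\le[Y]^2\|f\|_2^2$ for all $f\in L^1\cap L^2$. It is a seminorm, and $[Y]^2\le\int|\operatorname{Cov}(Y(t),Y(0))|\,dt$.

The spectral matrix of a jointly stationary pair is positive semidefinite. So, however $Y$ and $Y'$ are coupled,

$$\Big|\int f(s)\operatorname{Cov}\big(Y(s),Y'(0)\big)\,ds\Big|\le\|f\|_A\,[Y]\,[Y'],\qquad \|f\|_A:=\frac1{2\pi}\int|\hat f|\,d\omega .\tag{4.5}$$

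The stationary boundary concentration on the half-line with $\lambda=1$ is $B(t)=\int\chi(t-Z)\,\mu(dZ)$. Define

$$\sigma^2=\int_{\mathbb R}\operatorname{Cov}\big(B(t),B(0)\big)\,dt .\tag{4.6}$$

Lemmas 5 and 6 show that $B$ has finite variance and that its covariance is nonnegative and integrable. Also, $B$ has positive mean and vanishes during quiescence, so its variance is positive. Thus $0<\sigma^2<\infty$.

Let $B_n$ be this functional of the rescaled process $J_n(\cdot/\lambda)$, and set

$$\xi_n(t)=\sqrt\lambda\,\big(B_n(\lambda t)-\mathbb EB\big).$$

Then $[\xi_n]=\sigma$. Lemmas 5 and 6 and Minkowski's inequality give, uniformly in $y\in\Gamma_n$,

$$[\chi_n(\cdot-Z)]\le C\lambda^{-1/2}e^{-\gamma\ell(\lambda Z)},\qquad \big[\lambda(\mathcal G1)(y,\cdot)-\xi_n\big]\to0 .\tag{4.7}$$

### 4.3 $O(\lambda^{-2})$ term

**Proposition 7.** *Uniformly over all networks,*

$$\lambda^2\int_\Gamma h\,(u_J-u_{\rm ind})\,dS=\Phi(J)+o(1),\qquad \Phi(J):=\sum_{n\ne m}\int_{\mathbb R}g_{nm}(s)\,\mathbb E[\xi_n(s)\xi_m(0)]\,ds .$$

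*Proof.* We integrate each term of (4.1) against $h$ and take expectations. The term $j=0$ does not depend on the network.

*One crossing.* The term $j=1$ is a network-independent product of means, plus

$$\sum_n\int_{\Gamma_n}h(y)\,dS(y)\int d\mathbf N_y\int_\Gamma dS(y')\int_{\mathbb R}g(s-r,X_r,y')\operatorname{Cov}\big(\chi_n(s-Z_r),(\mathcal G1)(y',0)\big)\,ds .$$

The smoothness and decay of $g$ give

$$\|g(\cdot-r,X_r,y')-g(\cdot,y,y')\|_A\le C\min\{1,\ r+|X_r-y|\}.$$

By (4.3), (4.5), and (4.7), we may therefore replace $g(s-r,X_r,y')$ by $g(s,y,y')$ with an error $o(\lambda^{-2})$. The integral against $\mathbf N_y$ then turns $\chi_n(s-Z_r)$ into $(\mathcal G1)(y,s)$. A second use of (4.5) and (4.7) gives $\lambda^{-2}(\Phi(J)+o(1))$.

*Several crossings.* Let $\mathcal D=(1-\partial_t^2)(1-\Delta_\Gamma)^2$, where $\Delta_\Gamma$ is the surface Laplacian. Its inverse $\mathcal S$ preserves constants and has a nonnegative kernel bounded by $Ce^{-|t-t'|}$. We can write $\mathcal K=\mathcal S\mathcal K'\mathcal S$, where the kernel of $\mathcal K'=\mathcal D\mathcal K\mathcal D$ is bounded in absolute value by $Ce^{-\gamma|t-t'|}$.

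Put $\mathcal T=\mathcal S\mathcal G\mathcal S$. By stationarity, the $j$th term and the remainder in (4.1) contribute

$$\mathbb E\int_\Gamma(\mathcal Dh)\,\big((\mathcal T\mathcal K')^j\mathcal T1\big)(\cdot,0)\,dS\qquad\text{and}\qquad \mathbb E\int_\Gamma(\mathcal Dh)\,\big((\mathcal T\mathcal K')^5\mathcal Sb\big)(\cdot,0)\,dS .\tag{4.8}$$

The kernel of $\mathcal T$ between times $t$ and $t'$ is an integral, against $dS(y)\,d\mathbf N_y$, of random variables $\int f(s)\chi_n(s-Z_r)\,ds$. Here $f$ is a product of two kernels of $\mathcal S$, so

$$\|f\|_1+\|f\|_2\le Ce^{\gamma_0r}e^{-\gamma_0|t-t'|}.$$

Minkowski's inequality, Lemma 5, (4.2), and (4.7) now bound the moments of this kernel. For each finite $k\ge1$,

$$\|\mathcal T\|_{L^k(\mathbb P)}\le C_k\lambda^{-1/2}e^{-\gamma_0|t-t'|},\qquad \|\mathcal T-\mathbb E\mathcal T\|_{L^2(\mathbb P)}\le C\lambda^{-1}e^{-\gamma_0|t-t'|}.$$

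Interpolating between $L^2$ and $L^{12}$ gives

$$\|\mathcal T-\mathbb E\mathcal T\|_{L^3(\mathbb P)}\le C\lambda^{-4/5}e^{-\gamma_0|t-t'|}.$$

The exponential factors make all the integrals in (4.8) absolutely convergent.

For the remainder, apply Hölder's inequality with the five copies of $\mathcal T$ in $L^{10}$ and $\mathcal Sb$ in $L^2$. This gives $O(\lambda^{-5/2})$.

For $2\le j\le4$, split each copy of $\mathcal T$ into its mean and its centered part. The product of the means does not depend on the network. A product with exactly one centered factor has expectation zero. In every other product, place two centered factors in $L^3$ and the remaining factors, of which there are between one and three, in $L^9$. The result is

$$O(\lambda^{-8/5-1/2})=o(\lambda^{-2}).$$

Subtracting the expansion for independent firing, for which $\Phi=0$, completes the proof. ∎

### 4.4 Optimize over networks

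We now prove Theorem 3.

*Delays.* For delayed firing, $\mathbb E[\xi_n(s)\xi_m(0)]$ is the autocovariance of $\xi_1$ at lag $s-\tau_n+\tau_m$. That autocovariance is an approximate identity of mass $\sigma^2$. Since $g_{nm}$ is bounded and uniformly continuous, (1.2) follows from Proposition 7.

*Upper bound.* For any network, $(\xi_n)$ has a positive semidefinite spectral density matrix $S(\omega)$, and

$$\Phi(J)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\sum_{n\ne m}\hat g_{nm}(\omega)S_{nm}(\omega)\,d\omega .\tag{4.9}$$

The diagonal entries of $S(\omega)$ are equal and are at most $\sigma^2$. The maximum in (1.1) is nonnegative, because the identity matrix belongs to $\mathcal C_N$. Hence $\Phi(J)$ is at most the right side of (1.1). That right side is positive, since the maximum is continuous in $\omega$ and is positive at $\omega=0$.

*Attainment.* Choose a measurable maximizer $R(\omega)$ with $R(-\omega)=\overline{R(\omega)}$. Let $(W_n)$ be the real stationary Gaussian noise with spectral matrix $R$. Each $W_n$ by itself is a standard white noise. We construct a network in which $\xi_n$ follows $\sigma W_n$.

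Fix a mesh $a>0$. Let $Y=a^{-1/2}\int_0^a\xi_n\,dt$, and let $Y'$ be its conditional expectation given $J_n$ on $[0,a]$. Restricting $\mu$ to subsets of $[0,H]$ changes $\xi_n$ by a process whose seminorm tends to zero as $H\to\infty$, uniformly in $\lambda$. The truncated $B(t)$ is a bounded function of the telegraph path on $[t-H,t]$. It is therefore exponentially $\varphi$-mixing and obeys the central limit theorem [4, Theorem 20.1].

Removing intervals of length $\lambda^{-1/2}$ from both ends of $[0,a]$ changes the truncated integral by $o(1)$ in $L^2$. For large $\lambda$, what remains depends only on the path in $[0,a]$, and it is asymptotically independent of the end states. Letting $H\to\infty$, we obtain two facts:

- $\|Y-Y'\|_2\to0$;
- given $(J_n(0),J_n(a))$, the variable $Y'$ converges in distribution to $\mathcal N(0,\sigma^2)$.

Since $\mathbb EY^2\to\sigma^2$, the squares of $Y'$ are uniformly integrable. Each of the four telegraph bridges can thus be coupled to a standard normal variable $w$ so that $\|Y'-\sigma w\|_2\to0$ [5, Lemma 8.3].

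Now sample the stationary chains $(J_n(ia))_{i\in\mathbb Z}$ independently of one another and of $W$. Let $w_{n,i}=a^{-1/2}\int_{ia}^{(i+1)a}W_n\,dt$. Given these data, fill in the bridges independently, each from its conditional law given $w=w_{n,i}$ in the coupling above.

For fixed $n$, the variables $w_{n,i}$ are independent standard normals. So $J_n$ is exactly a telegraph process. The joint law is invariant under shifts by $a$, and an independent uniform shift in $[0,a]$ makes it a network.

Before that final shift, $\int f\xi_n-\sigma\int fW_n\to0$ in $L^2(\mathbb P)$ for each compactly supported step function $f$ on the mesh. For a general $f\in L^1\cap L^2$, the limiting error is at most $2\sigma$ times the $L^2$ distance from $f$ to these step functions.

Because $\frac12e^{-|t|}$ is the Green's function of $1-\partial_t^2$, every network satisfies

$$\Phi(J)=\sum_{n\ne m}\mathbb E\Big[\int(g_{nm}-g_{nm}'')\,\xi_n\,ds\ \int\tfrac12e^{-|t|}\,\xi_m\,dt\Big].$$

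Apply the approximation to these test functions and their translates by amounts in $[0,a]$. Letting $\lambda\to\infty$ and then $a\to0$ yields (4.9) with $S=\sigma^2R$. This proves (1.1). The proof for the infimum is the same, with a minimizer $R(\omega)$. ∎

## 5 Examples

### 5.1 Two varicosities

Let $N=2$ and $\kappa(t)=g_{12}(t)+g_{21}(-t)$. The only constraint on $R$ is $|R_{12}|\le1$, so the maximum in (1.1) is $|\hat\kappa(\omega)|$. The gains over independent firing are as follows.

| Firing pattern | Limit of $\lambda^2(u-u_{\rm ind})/\sigma^2$ |
|---|---|
| Synchronous | $\kappa(0)=0$ |
| Best delay | $\max_t\kappa(t)$ |
| Best network | $\frac1{2\pi}\int\lvert\hat\kappa\rvert\,d\omega$ |

These three numbers are strictly increasing. Indeed, $\kappa$ is positive except at $t=0$. If $\kappa(\tau)=\|\kappa\|_A$ for some $\tau$, then Fourier inversion forces $e^{-i\omega\tau}\hat\kappa(\omega)\ge0$, so $\kappa$ is symmetric about $\tau$. Its only zero must then be at $\tau$, which is impossible.

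For the surface mean, $\kappa$ is even and $\hat\kappa$ is real. All derivatives of $\kappa$ vanish at zero, so $\hat\kappa$ is orthogonal to every polynomial and must change sign infinitely often. By (4.9), any asymptotically optimal family of networks has

$$S_{12}\to\sigma^2\operatorname{sign}\hat\kappa\qquad\text{in }L^1(|\hat\kappa|\,d\omega).$$

In the limit, the fluctuations at the two varicosities are therefore in phase at low frequencies and then alternate between antiphase and phase on infinitely many bands.

### 5.2 Two small spheres

The effect in Theorem 2 can also be seen in the formal expansion $\varepsilon\theta^{(1)}+\varepsilon^2\theta^{(2)}$ of [13]. This calculation is a consistency check and is not used in any proof.

Take two spheres of radius $\varepsilon$ centered at $x_1$ and $x_2$, and use the chain of section 3.3 with $\alpha=\beta$. Put $v=(1+\varrho)/(1-\varrho)$. The follower flips at rate $\alpha v$ when it disagrees with the leader and at rate $\alpha/v$ when it agrees. The two cross-covariances at lag $t\ge0$ add up to

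$$\tfrac14\Big[(\varrho^{-1}+\varrho)e^{-2\alpha t}-(\varrho^{-1}-\varrho)e^{-\alpha(v+1/v)t}\Big].$$

Let $G_{\rm H}(x_1,x_2;s)$ be the Neumann Green's function of $s-\Delta$ in $U$. The formula for $\theta^{(2)}$ in [13] gives

$$\theta^{(2)}-\theta^{(2)}_{\rm sync}=\frac{8\pi}{v^2-1}\Big[G_{\rm H}(x_1,x_2;2\alpha)-v\,G_{\rm H}\big(x_1,x_2;\alpha(v+1/v)\big)\Big].$$

As $v\downarrow1$, the firing becomes independent, and we recover the difference $-4\pi G_{\rm H}(x_1,x_2;2\alpha)$ found in [13]. For large $v$, the second Green's function is exponentially small in $\sqrt v$, and the difference is positive.

## 6 Discussion

We have shown that synchrony does not maximize the mean concentration in this model, for any geometry with at least two varicosities and any common switching rates. The cause is convexity. A small delay shortens the effective duration of crossings in one direction and lengthens it in the other, and the probability $p$ gains more from the first change than it loses from the second. Crossings fast enough to overtake the delay are too rare to matter.

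Under fast switching, a telegraph process forgets its state long before a molecule completes a crossing. Synchrony then has almost no effect, while correlations matched to the transit times still do. The optimal gain is nevertheless small in this regime. It is of order $\lambda^{-2}$, and the mean itself is of order $\lambda^{-1/2}$.

Our analysis assumes that all varicosities have the same two-state Markov law, release at a constant flux, and absorb perfectly when quiescent. We have not asked whether a neural circuit could generate the couplings of section 4.4. The exact optimum at a fixed switching rate remains open. So does the optimum for brief and infrequent spikes, which is closer to the firing of serotonin neurons than the limit in Theorem 3.

## References

1. H. Ammari, J. Garnier, H. Kang, H. Lee, and K. Sølna, *The mean escape time for a narrow escape problem with multiple switching gates*, Multiscale Model. Simul., 9 (2011), pp. 817–833.
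2. R. F. Bass and P. Hsu, *Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains*, Ann. Probab., 19 (1991), pp. 486–508.
3. O. Bénichou, M. Moreau, and G. Oshanin, *Kinetics of stochastically gated diffusion-limited reactions and geometry of random walk trajectories*, Phys. Rev. E, 61 (2000), pp. 3388–3406.
4. P. Billingsley, *Convergence of Probability Measures*, Wiley, 1968.
5. P. J. Bickel and D. A. Freedman, *Some asymptotic theory for the bootstrap*, Ann. Statist., 9 (1981), pp. 1196–1217.
6. P. C. Bressloff, *Cellular diffusion processes in singularly perturbed domains*, arXiv:2407.05747.
7. P. J. Burke, *The output of a queuing system*, Oper. Res., 4 (1956), pp. 699–704.
8. K. L. Chung and Z. Zhao, *From Brownian Motion to Schrödinger's Equation*, Springer, 1995.
9. K. Fuxe et al., *The discovery of central monoamine neurons gave volume transmission to the wired brain*, Prog. Neurobiol., 90 (2010), pp. 82–100.
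10. R. M. Gray, D. L. Neuhoff, and P. C. Shields, *A generalization of Ornstein's $\bar d$ distance with applications to information theory*, Ann. Probab., 3 (1975), pp. 315–328.
11. S. D. Lawley, *A probabilistic analysis of volume transmission in the brain*, SIAM J. Appl. Math., 78 (2018), pp. 942–962.
12. S. D. Lawley, J. A. Best, and M. C. Reed, *Neurotransmitter concentrations in the presence of neural switching in one dimension*, Discrete Contin. Dyn. Syst. Ser. B, 21 (2016), pp. 2255–2273.
13. S. D. Lawley and V. Shankar, *Asymptotic and numerical analysis of a stochastic PDE model of volume transmission*, Multiscale Model. Simul., 18 (2020), pp. 887–915.
14. M. Pelz, S. Janušonis, and G. Handy, *Compartmental-reaction diffusion framework for microscale dynamics of extracellular serotonin in brain tissue*, arXiv:2512.10983.
15. H.-X. Zhou and A. Szabo, *Theory and simulation of stochastically-gated diffusion-influenced reactions*, J. Phys. Chem., 100 (1996), pp. 2597–2604.
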